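# THE LARGEST SAVING ATTAINABLE BY A MINIMAX ESTIMATOR OF A NORMAL MEAN VECTOR WHEN THE COVARIANCE MATRIX IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

Short title: Largest Minimax Saving

AMS subject classifications: Primary 62C20; Secondary 62H12, 62J07.

Key words and phrases: minimax, normal mean, quadratic loss, unknown covariance matrix, characteristic roots, restricted Bayes risk.

## Abstract

Let $X\sim N_p(\theta,\Sigma)$, $p\ge3$, and let $W$ be an independent Wishart matrix with $n\ge3$ degrees of freedom. For quadratic loss with matrix $Q$, let $T_j$ be the sum of all but the $j-1$ largest characteristic roots of $Q\Sigma$. We ask how much Bayes risk a minimax estimator can save over $X$ when $\theta\sim N_p(0,\tau\Sigma)$, $\tau\ge1$. The saving must be guaranteed whenever the roots are within a factor of two of given values.

An explicit minimax estimator saves at least a constant times $\sqrt{T_2T_3}/\tau$ for every $\Sigma$. No minimax estimator can guarantee more than a constant times $n^{3/4}\sqrt{T_2T_3}/\tau$. The constants are absolute, so for each $n$ the order is determined uniformly in the dimension and the spectrum. If $\Sigma$ is known, the order is instead $\sqrt{T_1T_2}/\{\tau\log(eT_2/T_3)\}$. When $T_2/T_3$ is bounded, the exact order in $n$ is also found.

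## 1. Introduction

Suppose that $X\sim N_p(\theta,\Sigma)$, $p\ge3$, where $\theta$ and the positive definite matrix $\Sigma$ are unknown. An independent matrix $W\sim\mathcal W_p(\Sigma,n)$ is observed. Here $n\ge3$ is an integer, and $n<p$ is allowed. The loss is $(\delta-\theta)^tQ(\delta-\theta)/\mathrm{tr}(Q\Sigma)$, with $Q$ known and positive definite. The *saving* of an estimator $\delta$ is

$$\Delta(\delta,\theta,\Sigma)=\mathrm{tr}(Q\Sigma)-E_{\theta,\Sigma}(\delta-\theta)^tQ(\delta-\theta).$$

Thus $\delta$ is minimax exactly when $\Delta\ge0$ for all $\theta$ and $\Sigma$. Let $\sigma_1\ge\dots\ge\sigma_p$ be the roots of $Q\Sigma$, and put $T_j=\sigma_j+\dots+\sigma_p$.

Minimax estimators other than $X$ were found for this problem by Berger, Bock, Brown, Casella and Gleser (1977), Gleser (1979) and Berger and Haff (1981). Gleser (1986) gave a construction under which the risk has an unbiased estimate. For $p>n$, Chételat and Wells (2012) treated the invariant loss $Q=\Sigma^{-1}$, and Wang, Tong, Cao and Miao (2014) obtained asymptotic results for general $Q$.

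The estimators of Berger and Haff carry a factor controlled by the smallest root of $QW$. Their third Comment observes that little is therefore gained when the roots of $Q\Sigma$ are widely spread. Is this a defect of those estimators, or is it forced by minimaxity? More precisely, which function of the roots measures the improvement that is available?

Fix $\tau\ge1$, and let $S(\delta,\Sigma)$ be the average of $\Delta$ under the conjugate prior $\theta\sim N_p(0,\tau\Sigma)$. Given $\sigma=(\sigma_1,\dots,\sigma_p)$, let $\mathcal N(\sigma)$ be the set of $\Sigma$ for which the $i$th root of $Q\Sigma$ lies in $[\sigma_i/2,2\sigma_i]$ for every $i$. Define

$$G_n(\sigma)=\sup_{\delta\ \mathrm{minimax}}\ \inf_{\Sigma\in\mathcal N(\sigma)}S(\delta,\Sigma).$$

Let $G_\infty(\sigma)$ be the supremum of $S$ over the estimators that are minimax when $\Sigma$ is known and $Q\Sigma$ has roots $\sigma$.

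These are restricted Bayes problems in the sense of Hodges and Lehmann (1952). For known $\Sigma$, Berger (1982) and Tan (2015) constructed minimax estimators whose Bayes risk exceeds the unrestricted minimum by at most the contribution of a few leading coordinates. Such bounds leave the order of $G_\infty$ open when one or two roots carry most of the trace. We know of no matching upper and lower bounds in that situation, for known or unknown $\Sigma$.

It will be shown that, with an absolute constant $C$,

$$C^{-1}\sqrt{T_2T_3}\ \le\ \tau G_n(\sigma)\ \le\ Cn^{3/4}\sqrt{T_2T_3}.\tag{1.1}$$

The largest root does not appear in (1.1). Also, the saving can be arbitrarily large compared with $T_3$, the total variance outside the two leading directions. For known $\Sigma$ the answer is different:

$$\tau G_\infty(\sigma)\asymp\frac{\sqrt{T_1T_2}}{\log(eT_2/T_3)}.\tag{1.2}$$

If $T_2\le KT_3$, the passage from (1.1) to (1.2) is described, with constants depending only on $K$, by

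$$\tau G_n(\sigma)\asymp T_2\min(n,\,T_1/T_2)^{1/2}.\tag{1.3}$$

The table shows the resulting orders for $p=3$, with $n\ge5$ and $\tau$ fixed and $\varepsilon\to0$. The Berger–Haff entries are justified in Comment 1.

| Roots of $Q\Sigma$ | Berger–Haff class | Best, $\Sigma$ unknown | Best, $\Sigma$ known |
|---|---|---|---|
| $(1,1,\varepsilon)$ | $O(\varepsilon)$ | $\sqrt\varepsilon$ | $1/\log(1/\varepsilon)$ |
| $(1,\varepsilon,\varepsilon)$ | $O(\varepsilon)$ | $\varepsilon$ | $\sqrt\varepsilon$ |

One estimator gives the lower bound in (1.1) for all $\Sigma$ at once. Replacing $X$ and $W$ by $Q^{1/2}X$ and $Q^{1/2}WQ^{1/2}$, we take $Q=I$ from now on. Let $\kappa=\kappa(W)>0$ be the ridge constant that leaves two effective degrees of freedom:

$$\mathrm{tr}(WB)=2,\qquad B=(W+\kappa I)^{-1}.\tag{1.4}$$

It exists and is unique because $W$ has rank at least three almost surely. For $a>0$, put $D=a+X^tBX$, $r_1=X^tWB^2X/D$ and $r_2=\kappa X^tB^2X/D$. The estimator is

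$$\delta^c=X-\frac{c\kappa}{D}\,\Gamma BX,\qquad
\Gamma=(n-2+2r_1)I-WB+\frac{2WB^2(WB+r_2I)}{\mathrm{tr}(WB^2)}.\tag{1.5}$$

The constructions use the "seed function" idea of Gleser (1986). The upper bounds use diffuse priors and Fisher information, as in Blyth (1951) and Brown (1971). The added ingredient is a small random tilt of the leading principal axes. The matrix $W$ cannot resolve this tilt, and far from the origin it conceals the coordinates of small variance.

Below, $C$ denotes a positive absolute constant that may change from line to line. The symbol $\asymp$ means equality within such constants, unless a dependence is stated. The roots of $W$ are $\lambda_1\ge\dots\ge\lambda_p$, and $T_j(W)=\lambda_j+\dots+\lambda_p$. The symmetric gradient $\nabla_W\psi$ is defined by $d\psi=\mathrm{tr}(\nabla_W\psi\,dW)$.

## 2. Two Wishart Results

Write $W=YY^t$, where the columns $Y_1,\dots,Y_n$ are independent $N_p(0,\Sigma)$. For a vector function $h(x,W)$, put $f_l(x,Y)=Y_l^th(x,YY^t)$ and

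$$\mathcal Th=\sum_l\nabla_{Y_l}f_l,\qquad \mathcal Dh=\sum_lY_l^t\nabla_xf_l=\mathrm{tr}\Big(W\frac{\partial h}{\partial x}\Big).$$

The first lemma is a version of Gleser's identity that does not require $W$ to be invertible.

**Lemma 1.** If the $f_l$ are locally Lipschitz with polynomially bounded gradients, then

$$\Delta(X-\mathcal Th,\theta,\Sigma)=E\big[2\mathcal Dh-|\mathcal Th|^2\big].$$

**Proof.** Let $\zeta=X-\theta$. Replacing $(\zeta,Y_l)$ by $(\zeta\cos\alpha+Y_l\sin\alpha,\ Y_l\cos\alpha-\zeta\sin\alpha)$ does not change the joint distribution. Differentiating $Ef_l$ at $\alpha=0$, by dominated convergence, gives $E[Y_l^t\nabla_xf_l]=E[\zeta^t\nabla_{Y_l}f_l]$. Sum over $l$ and expand $|\zeta-\mathcal Th|^2$. ||

Suppose that $h=\psi(x,W)Bx$, where $\psi$ is real valued and $B=(W+kI)^{-1}$ with $k>0$ constant. Since

$$\nabla_{Y_l}(Y_l^tBx)=Bx-(Y_l^tBY_l)Bx-BY_lY_l^tBx,$$

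we have

$$\mathcal Dh=\psi\,\mathrm{tr}(WB)+(\nabla_x\psi)^tWBx,\tag{2.1}$$

$$\mathcal Th=\psi\{(n-\mathrm{tr}\,WB)I-WB\}Bx+2(\nabla_W\psi)WBx.\tag{2.2}$$

The matrix in braces has norm at most $n$. If $k$ is replaced by a function $\kappa(W)$, then $2(\nabla_W\kappa)W\,\partial h/\partial\kappa$ must be added to (2.2).

**Lemma 2.** There is an absolute constant $\gamma>0$ with the following property. If $X\sim N_p(0,(1+\tau)\Sigma)$ is independent of $W$, then with probability at least $1/2$ both of the following hold:

(i) $\lambda_1\ge\gamma n\sigma_1$, and $T_j(W)\ge\gamma nT_j$ for $j=2,3$;

(ii) $X^t(W+kI)^{-1}X\le\gamma^{-1}\tau(1/n+T_3/k)$ for every $k>0$.

**Proof.** Take $\Sigma$ diagonal and write $Y=\Sigma^{1/2}Z$, where $Z$ has rows $Z_i^t$. It suffices to show that each assertion fails with uniformly small probability when $\gamma$ is small.

Let $\mu$ be the least root of a $\mathcal W_j(I,n)$ matrix, $j\le3$. Then $\mu>0$ almost surely, and $\mu/n\to1$ in probability. Hence

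$$\sup_{n\ge3}P(\mu<\epsilon n)\to0\quad\text{as }\epsilon\to0.\tag{2.3}$$

This settles the first assertion, since $\lambda_1\ge\sigma_1|Z_1|^2$.

On positive semidefinite matrices, $T_j(A)$ is the minimum of $\mathrm{tr}(PA)$ over orthogonal projections $P$ of corank $j-1$. It is therefore superadditive. Split $Y^tY=\sum_i\sigma_iZ_iZ_i^t$ into consecutive groups of $j$ terms. This gives

$$T_j(W)\ge\sum_{l\le p/j}\sigma_{jl}\,\mu_l,$$

where each $\mu_l$ is distributed as $\mu$. The weights $\sigma_{jl}$ add up to at least $T_j/j$. By Markov's inequality, the indices with $\mu_l<\epsilon n$ carry more than half of the total weight with probability at most $2P(\mu<\epsilon n)$. This proves (i).

For (ii), use

$$X^t(W+kI)^{-1}X=\min_v\{|v|^2+|X-Yv|^2/k\}.$$

Choose the shortest $v$ for which the first two coordinates of $X-Yv$ vanish. Then $|v|^2\le(X_1^2/\sigma_1+X_2^2/\sigma_2)/\mu$, where $\mu$ is the least root of the Gram matrix of $Z_1,Z_2$. By (2.3), $n|v|^2/\tau$ is uniformly bounded in probability. Given the first two rows of $(X,Y)$, the mean of $|X-Yv|^2$ is $T_3(1+\tau+|v|^2)$. Markov's inequality completes the proof. ||

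## 3. Minimaxity of $\delta^c$

**Theorem 1.** The estimator (1.5) is minimax whenever $a>0$ and $0\le c\le4/(n+1)^2$. For $c=2/(n+1)^2$ and $a=\tau/n$,

$$S(\delta^c,\Sigma)\ge\frac{\sqrt{T_2T_3}}{C\tau}\qquad\text{for every }\Sigma.$$

**Proof.** Equation (1.4) can be written

$$\frac{\kappa}{\lambda_1+\kappa}+\frac{\kappa}{\lambda_2+\kappa}=\sum_{i\ge3}\frac{\lambda_i}{\lambda_i+\kappa}.\tag{3.1}$$

It follows that $T_3(W)(\lambda_2+\kappa)\le2\kappa(\lambda_3+\kappa)$. Hence $\lambda_3\le T_3(W)\le2\kappa$, and then $\lambda_2T_3(W)\le6\kappa^2$. Therefore

$$T_2(W)T_3(W)\le10\kappa^2.\tag{3.2}$$

Also $\kappa\le\mathrm{tr}\,W/2$ by (1.4), and $\kappa^2\le T_3(W)(\lambda_2+\kappa)$ by (3.1). In particular, $\kappa\to0$ as $Y$ approaches a matrix of rank at most two.

Take $h=c\kappa Bx/D$. Differentiation gives

$$\nabla_W\kappa=\frac{\kappa B^2}{\mathrm{tr}(WB^2)},\qquad \frac{\partial h}{\partial\kappa}=\frac cD(WB+r_2I)Bx.$$

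For fixed $\kappa$ we have $\nabla_WD=-Bxx^tB$. Formula (2.2), with the added term, now shows that $\mathcal Th=c\kappa\Gamma Bx/D$. Thus $\delta^c=X-\mathcal Th$.

We next check the hypothesis of Lemma 1 for $f=Y^th$. On the set where $Y$ has rank at least three,

$$|Y^tBx|\le\sqrt D,\quad |Bx|\le\sqrt{D/\kappa},\quad \|Y^tB\|\le\kappa^{-1/2},\quad \|Y^tBY\|\le1.$$

So, with constants depending only on $a,c,n,p$, we have $f=O(\kappa)$ and $\partial f/\partial\kappa=O(1)$, while the derivatives of $f$ in $(x,Y)$ for fixed $\kappa$ are $O(\sqrt\kappa)$. Moreover,

$$|\nabla_Y\kappa|^2\le4/\mathrm{tr}(WB^2)\le2(\lambda_1+\kappa).$$

Hence the gradient of $f$ is $O(|Y|)$ on this set, and $f$ extends continuously by zero to its complement. The extension is locally Lipschitz, as required.

Since $WB^2=B-\kappa B^2$, formula (2.1) gives

$$\mathcal Dh=\frac{2c\kappa\,(a+\kappa|Bx|^2)}{D^2}.$$

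The roots of $\Gamma$ have the form $n-2+2r_1-\mu+2\nu(\mu+r_2)$ with $\mu,\nu\in[0,1]$. Because $r_1+r_2\le1$, they lie in $[n-3,n+1]$. For $c\le4/(n+1)^2$ we conclude that

$$2\mathcal Dh-|\mathcal Th|^2\ge\frac{4ca\kappa}{D^2}+\{4c-(n+1)^2c^2\}\frac{\kappa^2|Bx|^2}{D^2}\ge\frac{4ca\kappa}{D^2}.\tag{3.3}$$

Minimaxity follows from Lemma 1.

Under the prior, $X$ has the distribution assumed in Lemma 2. On the event of that lemma, (3.2) gives $\kappa\ge n\sqrt{T_2T_3}/C\ge nT_3/C$. Part (ii) then gives $D\le C\tau/n$ when $a=\tau/n$. Substitution in (3.3) proves the bound on $S$. ||

When $n$ is large, a dominant first root can be exploited further. The estimator in the next proof is chosen with the help of $\sigma$, but it is minimax over all $\Sigma$.

**Theorem 2.** For every $\sigma$,

$$\tau G_n(\sigma)\ge C^{-1}T_3\min(n,\,T_1/T_3)^{1/2}.$$

**Proof.** If $\sigma_1<T_3$, then $T_1\le3T_3$ and Theorem 1 suffices. Assume that $\sigma_1\ge T_3$, so that $T_1\le3\sigma_1$. Define the constants

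$$a=\tau/n,\qquad k=\gamma nT_3/30,\qquad m^2=\min(n,\sigma_1/T_3)\ge1.$$

In this proof, put

$$B=(W+kI)^{-1},\quad B_1=(W+m^2kI)^{-1},\quad A=kB^2+m^{-2}B,$$

$$D_0=a+x^tBx,\qquad D_1=a+x^tAx.$$

Let $d=\mathrm{tr}(WB)$. Let $\chi=\chi(d)$ be the square of a fixed smooth function with values in $[0,1]$ that vanishes for $d\le9/4$ and equals one for $d\ge5/2$. Then $\chi'^2\le C\chi$. Set

$$h_0=\frac{\chi kBx}{D_1},\qquad h_1=\frac{\chi mkB_1x}{\sqrt{D_0D_1}}.$$

All the matrices above commute, and comparison of their roots gives

$$D_1\le2D_0,\qquad x^tBx\le\min\{m^2D_1,\ m\sqrt{D_0D_1}\},\qquad AWB_1\le2m^{-2}B,$$

$$k|Bx|\le\sqrt{kD_1},\qquad mk|B_1x|\le\sqrt{kD_0}.$$

Put $\omega=\lambda_1/(\lambda_1+m^2k)=\|WB_1\|$. From (2.1),

$$\mathcal Dh_0\ge\frac{\chi k(d-2)}{D_1}\ge\frac{\chi k}{4D_1},$$

$$\mathcal Dh_1=\frac{\chi mk}{\sqrt{D_0D_1}}\Big[\mathrm{tr}\,WB_1-\frac{x^tBWB_1x}{D_0}-\frac{x^tAWB_1x}{D_1}\Big]
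\ge\frac{\chi mk\omega a}{\sqrt2\,D_0^2}-\frac{2\chi k}{D_1}.$$

To bound $\mathcal Th_0$ and $\mathcal Th_1$, note that

$$\nabla_Wd=kB^2,\quad\nabla_W(x^tBx)=-Bxx^tB,\quad\nabla_W(x^tB^2x)=-Bxx^tB^2-B^2xx^tB.$$

For $y=WBx$ or $y=WB_1x$, it follows that

$$|(\nabla_WD_0)y|\le|Bx|\,x^tBx,\qquad|(\nabla_WD_1)y|\le3|Bx|\,x^tBx.$$

Insert these inequalities in (2.2) and use $m^2\le n$. For $i=0,1$ the result is

$$|\mathcal Th_i|\le(7n\chi+2|\chi'|)\sqrt{k/D_1},\qquad\text{so that}\qquad|\mathcal Th_i|^2\le Cn^2\chi k/D_1.$$

Now let $h=\epsilon n^{-2}(12h_0+h_1)$. For a sufficiently small absolute constant $\epsilon$,

$$2\mathcal Dh-|\mathcal Th|^2\ge\frac{\epsilon\chi mk\omega a}{n^2D_0^2}.$$

The function $Y^th$ is smooth with polynomially bounded gradient. By Lemma 1, $X-\mathcal Th$ is minimax.

Let $\Sigma\in\mathcal N(\sigma)$. On the event of Lemma 2 we have $T_3(W)\ge15k$, $\omega\ge1/2$ and $D_0\le C\tau/n$. If $\lambda_3\ge5k$, then $d\ge3(5/6)=5/2$. Otherwise $d\ge T_3(W)/(6k)\ge5/2$. So $\chi=1$ on this event, and $S\ge mT_3/(C\tau)$. ||

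## 4. Bounds for Arbitrary Minimax Estimators

Let $\Pi$ be a finite measure on the parameter space with $\int\mathrm{tr}\,\Sigma\,d\Pi<\infty$. Write $\langle\cdot\rangle$ for the integral over parameters and data, and use a hat for conditional expectation given $(X,Y)$. With $\zeta=X-\theta$, the optimality of the posterior mean shows that every estimator satisfies

$$\int\Delta\,d\Pi\le\langle|\hat\zeta|^2\rangle.\tag{4.1}$$

For a minimax estimator, the left side can only increase when $\Pi$ is enlarged. We therefore look for a measure that dominates the given prior and makes the right side small.

For a positive function $w$ on the line, put $J(w)=\int w'^2/w$. Let $w_v$ be the convolution of $w$ with $N(0,v^2)$. By the Cauchy–Schwarz inequality, $J(w_v)$ is nonincreasing in $v$.

**Lemma 3.** For $0<\eta\le1/2$ there is an integrable function $w(z)\ge e^{-z^2/2}$ such that

$$\int_0^\infty J(w_v)\,dv\le C\eta,\qquad\sup_{v\le1}\int\frac{w_v(z)}{\sqrt{1+z^2}}\,dz\le\frac C\eta.$$

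**Proof.** Let $s_0$ satisfy $P(s_0>x)=x^{-\eta}$ for $x\ge1$. Put $N=\eta^{-1/\eta}$, $s=\min(s_0,N)$ and $w(z)=E\exp(-z^2/2s^2)$. Then $w_v(z)=EH_s$, where

$$H_s=\frac{s}{\sqrt{s^2+v^2}}\exp\Big\{-\frac{z^2}{2(s^2+v^2)}\Big\}.$$

If $v\le1$, then $H_s\le\exp(-z^2/4s^2)$. The second integral in the lemma is therefore at most $CE(1+\log s)\le C/\eta$.

For the first, put $R^2=1+z^2+v^2$. With primes denoting derivatives in $z$,

$$|H_s'|\le\frac{Cs}{s^2+R^2},\qquad\frac{H_s'^2}{H_s}\le\frac{Cs}{R^3}.$$

On $R\le N$ we have $w_v\ge P(s\ge R)/C=R^{-\eta}/C$, and

$$|w_v'|\le C\eta\int_0^\infty\frac{x^{-\eta}\,dx}{x^2+R^2}+CN^{-1-\eta}\le C(\eta R^{-1-\eta}+N^{-1-\eta}).$$

The integral of $w_v'^2/w_v$ over this part of the $(z,v)$ plane is thus at most $C(\eta+N^{-\eta})$.

On $R>N$, the Cauchy–Schwarz inequality gives $w_v'^2/w_v\le C(Es)/R^3$. Since $Es\le2N^{1-\eta}$, this part contributes at most $CN^{-\eta}$. Finally, $N^{-\eta}=\eta$. ||

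**Theorem 3.** For every $\sigma$,

$$\tau G_n(\sigma)\le C\min\{n^{1/2}T_2,\ n^{3/4}\sqrt{T_2T_3}\}.$$

**Proof.** We shall establish two inequalities:

$$\tau G_n\le C\sqrt n\,T_2\qquad\text{if }T_2\le\sigma_1,\tag{4.2}$$

$$\tau G_n\le C(\sqrt n\,\sigma_2\eta+nT_3/\eta)\qquad\text{if }T_3\le\sigma_2,\ 0<\eta\le\tfrac12.\tag{4.3}$$

Put $q=1$ for (4.2) and $q=2$ for (4.3). In both cases, $T_{j+1}\le2\sigma_j$ for $j\le q$.

*The prior for $\Sigma$.* Let $\Lambda=\mathrm{diag}(\sigma)$ and $\beta=1/(100n)$. Let $b$ be a $p\times p$ matrix whose entries $b_{ij}$ with $j\le q$, $i>j$ are independent $N(0,\beta)$, and whose other entries are zero. Put

$$\Sigma_b=\Lambda^{1/2}(I-b)^{-1}(I-b^t)^{-1}\Lambda^{1/2}=L\Lambda L^t,\qquad L=(I-\Lambda^{1/2}b\Lambda^{-1/2})^{-1}.$$

The expected squared Frobenius norm of $\Lambda^{1/2}b\Lambda^{-1/2}$ is $\beta\sum_{j\le q}T_{j+1}/\sigma_j\le4\beta$. With probability at least $1/2$, this norm is at most $1/4$. The singular values of $L$ then lie in $[4/5,4/3]$, and hence $\Sigma_b\in\mathcal N(\sigma)$.

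*The prior for $\theta$.* Put $x=\Lambda^{-1/2}X$, $y=\Lambda^{-1/2}Y$ and $u=(I-b)\Lambda^{-1/2}\theta$. The model becomes

$$(I-b)x=u+\xi,\qquad(I-b)y=Z,\tag{4.4}$$

where $\xi$ and $Z$ have independent standard normal entries. The law $\theta\sim N_p(0,\tau\Sigma_b)$ corresponds to $u\sim N_p(0,\tau I)$.

Let $\Pi$ be the product of the law of $b$ and the following measures for the coordinates of $u$:

- $u_1$ has density $(2\pi\tau)^{-1/2}\exp(-u_1^2/2M^2)$, where $M^2\ge\tau$;
- if $q=2$, $u_2$ has density $(2\pi\tau)^{-1/2}w(u_2/\sqrt\tau)$, with $w$ from Lemma 3;
- each $u_i$ with $i>q$ is $N(0,\tau)$.

This measure is finite and dominates the one in which $u\sim N_p(0,\tau I)$. For a minimax estimator, (4.1) therefore gives

$$\tfrac12\inf_{\Sigma\in\mathcal N(\sigma)}S(\delta,\Sigma)\le\sum_i\sigma_i\langle\hat e_i^2\rangle,\qquad e=(I-b)^{-1}\xi.\tag{4.5}$$

*Reduction to single rows.* The Jacobian in (4.4) is one. The joint density is consequently a product over the rows, and the unknowns $(u_i,b_{i1},\dots,b_{iq})$ occur only in the $i$th factor. Given the data, different rows of unknowns are independent. The posterior for row $i$ involves only data rows with index at most $i$.

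Since $e_i=\xi_i+\sum_{j<i}b_{ij}e_j$, we obtain $\hat e_i=\hat\xi_i+\sum_{j<i}\hat b_{ij}\hat e_j$. For $j\le q$ and $i>j$, the entry $b_{ij}$ is a priori independent of the first $j$ data rows. Hence

$$\langle\hat b_{ij}^2\hat e_j^2\rangle\le\langle b_{ij}^2\hat e_j^2\rangle=\beta\langle\hat e_j^2\rangle.$$

It follows that

$$\sum_i\sigma_i\langle\hat e_i^2\rangle\le3\sum_i\sigma_i\langle\hat\xi_i^2\rangle+3\beta\sum_{j\le q}T_{j+1}\langle\hat e_j^2\rangle.$$

As $3\beta T_{j+1}\le\sigma_j/2$, the last sum can be absorbed on the left:

$$\sum_i\sigma_i\langle\hat e_i^2\rangle\le6\sum_i\sigma_i\langle\hat\xi_i^2\rangle.\tag{4.6}$$

*The first row.* Here $\hat\xi_1=x_1/(1+M^2)$. Thus $\langle\hat\xi_1^2\rangle$ equals the total mass of $\Pi$ divided by $1+M^2$. The mass is proportional to $M$, so this term tends to zero as $M\to\infty$. The remaining bounds are uniform in $M$, because they use only that the density of $x_1$ is at most $(2\pi\tau)^{-1/2}$.

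*Rows $i>q$.* Let a subscript $*$ denote the first $q$ rows. Given $x_*$, $y_*$ and the $i$th row of $y$, the vector $(b_{i1},\dots,b_{iq})$ is normal with precision matrix $P=\beta^{-1}I+y_*y_*^t$. Then $x_i$ is normal with variance $1+\tau+x_*^tP^{-1}x_*$, and its covariance with $\xi_i$ is one. The conditional mean of $\hat\xi_i^2$ is the reciprocal of this variance.

Let $F$ be the leading $q\times q$ block of $I-b$. Put

$$z=Fx_*=u_*+\xi_*,\qquad\rho=\mathrm{tr}(FPF^t)=\beta^{-1}\mathrm{tr}(FF^t)+\mathrm{tr}(Z_*Z_*^t).$$

Then $x_*^tP^{-1}x_*\ge|z|^2/\rho$. The variable $\rho$ is independent of $z$, and satisfies $\rho\ge1$ and $E\rho\le203n$. Therefore

$$\langle\hat\xi_i^2\rangle\le\big\langle(\tau+|z|^2/\rho)^{-1}\big\rangle.$$

Integrate first over $z_1$. If $q=1$, this gives

$$\langle\hat\xi_i^2\rangle\le CE\sqrt\rho/\tau\le C\sqrt n/\tau,$$

and (4.2) follows from (4.5) and (4.6). If $q=2$, the Lebesgue integral over $z_1$ is $\pi\rho(\rho\tau+z_2^2)^{-1/2}\le\pi\rho(\tau+z_2^2)^{-1/2}$. By Lemma 3,

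$$\langle\hat\xi_i^2\rangle\le\frac{Cn}\tau\int\frac{w_{1/\sqrt\tau}(z)}{\sqrt{1+z^2}}\,dz\le\frac{Cn}{\tau\eta}.\tag{4.7}$$

*The second row when $q=2$.* Given $x_1$ and $y_*$, the entry $b_{21}$ is normal with precision $P_1=\beta^{-1}+|Z_1|^2$. Up to a translation, the density $f$ of $x_2$ is the density of $u_2$ convolved with $N(0,1+x_1^2/P_1)$. Since $\xi_2$ is an independent standard normal summand of $x_2$, we have $\hat\xi_2=-f'/f$.

Scaling and the monotonicity of $J(w_v)$ give $J(f)\le C\tau^{-1}J(w_v)$, where $v=|x_1|/\sqrt{\tau P_1}$. Integration over $x_1$ and Lemma 3 now yield

$$\langle\hat\xi_2^2\rangle\le\frac{C\,E\sqrt{P_1}}{\tau}\int_0^\infty J(w_v)\,dv\le\frac{C\sqrt n\,\eta}{\tau}.$$

Together with (4.5)–(4.7), this proves (4.3).

*Conclusion.* Applied to the unenlarged prior at $\Sigma=\Lambda$, inequality (4.1) gives $G_n\le T_1/(1+\tau)$. If $T_2>\sigma_1$, then $T_1\le2T_2$. So (4.2) in fact holds for every $\sigma$.

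If $\sigma_2<\sqrt n\,T_3$, then $T_2\le2\sqrt n\,T_3$, and (4.2) implies the second bound of the theorem. Otherwise, apply (4.3) with $\eta=\frac12n^{1/4}(T_3/\sigma_2)^{1/2}$. ||

We turn to known $\Sigma$. The estimator in the next proof applies the superharmonicity criterion of Stein (1981) to a normal mixture of the kind used by Berger (1976).

**Theorem 4.** Let $\mathcal I=\int_0^\infty\prod_i(1+s\sigma_i)^{-1/2}ds$. Then

$$\frac{2}{(1+\tau)\mathcal I}\le G_\infty(\sigma)\le\frac{8}{\tau\mathcal I},\tag{4.8}$$

and the upper bound also holds for $G_n(\sigma)$. Moreover,

$$\frac{\log(2T_2/T_3)}{6\sqrt{T_1T_2}}\le\mathcal I\le\frac{12+3\log(T_2/T_3)}{\sqrt{T_1T_2}}.\tag{4.9}$$

In particular, (1.2) holds.

**Proof.** Take $\Sigma=\Lambda$. For $\nu>0$ put $k_i=\sigma_i/(2\nu)$, $g(z)=\exp(-\frac12\sum k_iz_i^2)$ and

$$\phi(z)=\frac12\int_0^\infty\prod_i(1+sk_i)^{-1/2}\exp\Big\{-\frac12\sum_i\frac{k_iz_i^2}{1+sk_i}\Big\}ds.$$

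The integrand is the convolution of $g$ with $N_p(0,sI)$. So $\phi$ is the Newtonian potential of $g$: it satisfies $\nabla^2\phi=-g$, $\phi=O(|z|^{2-p})$ and $|\nabla\phi|=O(|z|^{1-p})$. Inspection shows that $\phi/g\ge\phi(0)=\nu\mathcal I$. If $z\sim N_p(0,\nu\Sigma^{-1})$, a Gaussian integration gives

$$E\frac{\phi(z)}{g(z)}=\frac12\int_0^\infty\prod_i(1+sk_i/2)^{-1/2}ds=2\nu\mathcal I.\tag{4.10}$$

For the lower bound, take $\nu=1+\tau$, $z=\Sigma^{-1}X$ and $\delta=X+2(\nabla\log\phi)(z)$. The first two derivatives of $\log\phi$ grow at most polynomially. Stein's identity gives

$$\Delta=-4E[\nabla^2\phi/\phi]=4E[g/\phi]\ge0.$$

By Jensen's inequality and (4.10), $S\ge2/(\nu\mathcal I)$.

For the upper bound, let $\vartheta=\Sigma^{-1}\theta$ have density $\psi^2$, where $\psi$ is smooth with compact support. The gradient of the log likelihood in $\vartheta$ is $\zeta$. Integration by parts shows that $\hat\zeta$ is the posterior mean of $-2\nabla\psi/\psi$. Hence (4.1) gives

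$$\int\Delta\,\psi^2\,d\vartheta\le4\int|\nabla\psi|^2d\vartheta,$$

whether or not the estimator uses $W$.

When $\Delta\ge0$, this inequality extends to $\psi=\phi/\phi(0)$. To see this, multiply by smooth cutoffs of increasing radius, and use the decay of $\phi$ and Fatou's lemma. Take $\nu=\tau$, so that $g^2$ is proportional to the prior density of $\vartheta$. We have $\psi\ge g$, and by (4.10)

$$\int|\nabla\phi|^2=\int g\phi=2\tau\mathcal I\int g^2.$$

Thus $S\le8\tau\mathcal I/(\tau\mathcal I)^2$. This proves (4.8), and the same bound for $G_n$.

For $1/(2T_2)\le s\le1/T_3$,

$$\prod_i(1+s\sigma_i)\le(1+sT_1)(1+sT_2)e^{sT_3}\le9e\,s^2T_1T_2.$$

This gives the left side of (4.9).

For the right side, group the indices modulo three. Since $\sigma_j+\sigma_{j+3}+\cdots\ge T_j/3$,

$$\mathcal I\le3\int_0^\infty\prod_{j=1}^3(1+sT_j)^{-1/2}ds.$$

Split the integral at $1/T_2$ and $1/T_3$. On the three pieces, bound the integrand by $(sT_1)^{-1/2}$, $(s^2T_1T_2)^{-1/2}$ and $(s^3T_1T_2T_3)^{-1/2}$ respectively. ||

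**Corollary 1.** Inequality (1.1) holds for all $p\ge3$, $n\ge3$, $\tau\ge1$ and $\sigma$. With constants depending only on $n$,

$$\frac{G_\infty(\sigma)}{G_n(\sigma)}\asymp\frac{\sqrt{T_1/T_3}}{\log(eT_2/T_3)}.$$

Thus, for fixed $n$, ignorance of $\Sigma$ costs a bounded factor over a family of spectra if and only if $T_1/T_3$ is bounded over that family.

**Proof.** Combine Theorems 1, 3 and 4. For the last assertion, note that the right side lies between $\sqrt x/\log(ex)$ and $\sqrt x$, where $x=T_1/T_3$. ||

**Corollary 2.** If $T_2\le KT_3$, then (1.3) holds with constants depending only on $K$. For such spectra, $G_n$ has the order of $G_\infty$ if and only if $n$ is at least of order $T_1/T_2$.

**Proof.** Theorem 2 gives the lower bound. Theorems 3 and 4 give $\tau G_n\le C\sqrt n\,T_2$ and $\tau G_n\le C\sqrt{T_1T_2}$. ||

## 5. Comments

1. The estimators of Berger and Haff (1981) have the form $X-g$, where their conditions give $n>p+1$, $c\le2p$ and $X^tg\le c\lambda_p/(n-p-1)$. Under the prior, $E[X-\theta\mid X,W]=X/(1+\tau)$, so $S\le2E[X^tg]/(1+\tau)$. For diagonal $\Sigma$ we have $\lambda_p\le1/(W^{-1})_{pp}$, and the latter is distributed as $\sigma_p\chi^2_{n-p+1}$. Hence $S\le12p\sigma_p/(1+\tau)$ throughout their class. By Theorem 1, the dependence on the smallest root is a feature of that class and can be removed. By Theorem 3, the failure to profit from an arbitrarily large first root, at fixed $n$, cannot be removed.

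2. Let $\Sigma=I$, $a=\tau/n$ and $c=c_0/(n+1)^2$, and let $n\to\infty$ with $p$ fixed. Then $\delta^c$ converges in probability to
$$\Big(1-\frac{c_0(p-2)/2}{p\tau/2+|X|^2}\Big)X.$$
The range $0\le c_0\le4$ in Theorem 1 thus corresponds to the classical range $[0,2(p-2)]$ of the shrinkage constant, and $c_0=2$ to the choice $p-2$. A prior mean other than zero is accommodated by translation.

3. Theorem 3 concerns the saving guaranteed over $\mathcal N(\sigma)$. It does not exclude a larger saving at one particular $\Sigma$, although Theorem 4 bounds that as well.

4. The joint dependence on $n$ and $\sigma$ has not been determined when $T_2/T_3$ is unbounded. Corollary 2 shows that the factor $n^{3/4}$ in (1.1) cannot be replaced by anything of smaller order than $n^{1/2}$. We have not proved that $3/4$ is the best exponent, and the absolute constants have not been optimized.
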